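\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{definition}[lemma]{\sc Definition}
\newtheorem{proposition}[lemma]{\sc Proposition}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{remark}{\sc Remark}[section]
\newenvironment{proof}{{\noindent \bf Proof:\ }}{\hfill $\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\llbracket N\rrbracket}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\spr}{sp}

\begin{document}

\title{The Least Price Discrimination That Guarantees a Potential Function for Heterogeneous Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farokhi, Krichene, Bayen, and Johansson showed that a routing game with two types of vehicles becomes an exact potential game under suitable tolls that charge both types the same amount. With three types this can be impossible. We determine by how much the tolls of different types must differ if they are to guarantee an exact potential on every network. For continuous costs and any number of types, the infimum is the supremum of the gain per exchanged vehicle over closed sequences of exchanges that keep the load of an edge constant. On parallel edges, tolls that observe the whole network do no better in the worst case. For affine costs and $N$ types, the best affine tolls differ by a maximum cycle mean $\mu$ per unit load, while the infimum over all tolls lies between $(3-\sqrt6)\mu$ and $(1-1/N)\mu$. The lower bound is an equality for three types, and the upper constant is tight up to $O(N^{-2})$. Still for affine costs, we prove that computing the infimum is NP-hard when $N$ is part of the input, and we give a polynomial-time approximation scheme that also constructs the tolls. Platooning with two truck fleets serves as a running example.
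\end{abstract}

\section{Introduction}

\subsection{Motivation}
In a heterogeneous routing game, the cost of a road depends on the type of the driver and on the flow of every type along it. Such a game usually has no potential function, so there need not be one objective that all the drivers descend. Farokhi, Krichene, Bayen, and Johansson~\cite{FKBJ} proposed to restore a potential by tolls. This is easy if each type can be charged its own toll. They found that, for two types, it can also be done with a toll that is the same for everyone, provided that it responds to the composition of the traffic.

We ask what becomes of this when there are more types. \emph{If equal tolls cannot create a potential, how unequal do the tolls have to be?} The difference between the largest and the smallest toll on an edge matters for two reasons.
\begin{itemize}
\item[-] \textit{Distinguishable Types}: It is the amount of price discrimination that the operator must justify, and the most that a driver can save on that edge by being misclassified.
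\item[-] \textit{Indistinguishable Types}: If only one toll can be posted, it measures how close the game can be brought to a potential game.
\end{itemize}

\subsection{Related Work}
The potential of a homogeneous routing game is due to Beckmann, McGuire, and Winsten~\cite{Beckmann}. Dafermos~\cite{Dafermos} extended it to several types whose cross effects are symmetric on each edge. Engelson and Lindberg~\cite{EL} discussed how this symmetry depends on the units of cost, and a recent treatment of the symmetry test is~\cite{DPS}. Without symmetry, finding an equilibrium is PPAD-complete already for affine costs~\cite{KW}.

The closest earlier result is the construction of type-independent tolls for two types in~\cite[Section~5]{FKBJ}. That article lists a larger number of types as future work. Tolls for heterogeneous users have otherwise been studied mainly as a way to enforce a prescribed flow~\cite{CDR,FJM}. For that goal, Lazar and Pedarsani~\cite{LP} examined the role of small differences between the tolls of different vehicle types. The distance from a game to the potential games~\cite{MS} has been studied for finite games~\cite{COP} and, recently, for dynamic multi-vehicle games~\cite{HWZD}. Our quantity is a distance of this kind in which the part of a toll that is common to all types is free. To our knowledge, it has not been considered before.

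Several of our tools are classical. The duality between potentials and cycles appears in Karp's work on cycle means~\cite{Karp} and, in the plane, in Strang's continuous max-flow min-cut theorem~\cite{Strang}. The condition under which our quantity vanishes is triangular integrability, known from evolutionary game theory~\cite{HS,Sandholm}. For three types and affine costs we meet an anisotropic Cheeger problem~\cite{KN}, which we solve directly. Bernstein polynomials were used in an approximation scheme for optimization over a simplex in~\cite{dKLS}, and our hardness proof is inspired by the link between cliques and quadratic forms in~\cite{MotzkinStraus}. Here these two ideas are applied to closed curves in a simplex instead of points.

\subsection{Contributions of the Article}
Throughout, a potential means an exact potential, and all costs are measured in money.

First, to every continuous edge cost $\ell$ and every load $s$ we attach a number $\delta_\ell(s)$, the supremum of the gain per exchanged vehicle over closed sequences of exchanges at that load. Tolls that differ by arbitrarily little more than $\delta_\ell(s)$ create a potential on every network. Tolls that differ by less fail on suitable networks of parallel edges, even if they depend on the entire flow (Theorem~\ref{tho:main}). For continuously differentiable costs, this tells us exactly when type-independent tolls work on every network (Corollary~\ref{cor:triangle}).

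Second, for affine costs we have $\delta_\ell(s)=\delta s$. The best affine tolls achieve $\mu s$, where $\mu$ is the maximum cycle mean of the matrix of asymmetries. With $N$ types, we prove
\[
(3-\sqrt6)\,\mu\;\le\;\delta\;\le\;(1-1/N)\,\mu .
\]
The first inequality is an equality for $N=3$, and the second constant is best possible up to $O(N^{-2})$ (Theorem~\ref{tho:affine}). Thus, whenever affine costs call for any discrimination, affine tolls are not optimal.

Finally, for affine costs we compute tolls within a factor $1+\varepsilon$ of the optimum in time $N^{O(1/\varepsilon)}$ times a polynomial in the input length (Theorem~\ref{tho:ptas}). Computing $\delta$ is NP-hard even for coefficients in $\{0,1\}$, and the exponent must depend on $\varepsilon$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{tho:hard}).

\subsection{Article Organization}
Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:general} solves it for continuous costs. Affine costs are the subject of Section~\ref{sec:affine}, and computation that of Section~\ref{sec:computing}. Section~\ref{sec:numerical} works through a small network, and Section~\ref{sec:conclusions} lists open questions. Two proofs are given in the appendices.

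\section{A Heterogeneous Routing Game with Tolls}\label{sec:model}

\subsection{Notation}
The types are the elements of $\N=\{1,\dots,N\}$, where $N\ge2$. We write $\e_i$ for the unit vectors of $\R^N$ and $\one$ for their sum. The \emph{load} of $x\in\R^N_{\ge0}$ is $\sigma(x)=\one^\top x$, and $\Delta_s=\{x\in\R^N_{\ge0}\,|\,\sigma(x)=s\}$. The \emph{spread} of $z\in\R^N$ is
\[
\spr(z)=\max_i z_i-\min_i z_i .
\]
It is a seminorm that vanishes exactly on the multiples of $\one$. Subtracting the midpoint of the range of $z$ from each entry shows that
\begin{equation}\label{eqn:holder}
|z^\top v|\le \tfrac12\spr(z)\,\|v\|_1\qquad\text{whenever }\one^\top v=0 .
\end{equation}

\subsection{Problem Formulation}
We use the model of~\cite{FKBJ}, with parallel edges allowed. A directed graph has edge set $\E$. Each of finitely many commodities $k$ has a set of paths $\mathcal{P}_k$ and a demand $F_k^i\ge0$ of each type $i$. A flow $f=(f_p^i)\ge0$ is feasible if $\sum_{p\in\mathcal{P}_k}f_p^i=F_k^i$ for all $k$ and $i$. The set of feasible flows is $\F$. The flow on an edge $e$ is the vector $\phi_e$ with entries $\phi_e^i=\sum_{p\ni e}f_p^i$. Each edge has a continuous cost function $\ell_e:\R^N_{\ge0}\to\R^N$, whose $i$th entry $\ell_e^i$ is the cost for type $i$. A type that weighs tolls by a positive factor is covered by dividing its costs by that factor.

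An \emph{edge toll} is a continuous function $\tau_e:\R^N_{\ge0}\to\R^N$ of $\phi_e$. A \emph{global toll} is a continuous function $\tau_e:\F\to\R^N$ of the entire flow. A toll is \emph{type-independent} if its spread is always zero. We write $c_e(f)$ for the vector of costs plus tolls on $e$. The cost of a path is the sum over its edges, and a flow is a Nash equilibrium if every type uses only its cheapest paths in each commodity.

\begin{definition}\textsc{(Potential Function)} The tolls create a potential if there is a function $V:\F\to\R$ such that
\begin{equation}\label{eqn:potential}
V(\bar f)-V(f)=\int_0^1\sum_{e\in\E}c_e\big(f+t(\bar f-f)\big)^\top(\bar\phi_e-\phi_e)\,\dd t
\end{equation}
whenever $f,\bar f\in\F$ differ only in the flows of one type.
\end{definition}

For edge tolls, the right-hand side is the change in the Beckmann integral of that type. So this is the notion of potential used in~\cite{FKBJ}. Identity~\eqref{eqn:potential} extends to all pairs $f,\bar f\in\F$. Indeed, $\F$ is a product of convex sets, one for each type, so we can approximate the segment by a staircase that moves one type at a time and use the uniform continuity of $c_e$. A potential therefore forces
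\begin{equation}\label{eqn:closed}
\oint\sum_{e\in\E}c_e^\top\dd\phi_e=0\qquad\text{along every closed polygon in }\F .
\end{equation}

\begin{definition}\textsc{(Integrating Toll)} An edge toll $\tau$ integrates the cost $\ell$ if $\ell+\tau=\nabla W$ for some $W\in\mathcal{C}^1$.
\end{definition}

If every edge has an integrating toll, then $V=\sum_eW_e(\phi_e)$ is a potential, whatever the network and the demands. The obstruction to finding such tolls with a small spread turns out to be the following.

\begin{definition}\textsc{(Exchange Cycle)} An exchange cycle at load $s>0$ is a nonconstant closed polygon $\gamma$ in $\Delta_s$. Its circulation and its turnover are
\[
I(\gamma)=\oint_\gamma\ell(x)^\top\dd x,\qquad \Lambda(\gamma)=\frac12\oint_\gamma\|\dd x\|_1 .
\]
We call $I(\gamma)/\Lambda(\gamma)$ its ratio. We let $\delta_\ell(s)$ be the supremum of the ratios at load $s$, and we set $\delta_\ell(0)=0$.
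\end{definition}

Along an exchange cycle, vehicles on an edge are replaced by vehicles of other types until the original composition returns. The turnover is the amount of traffic replaced. Reversing a cycle changes the sign of its circulation, so $\delta_\ell(s)\ge0$.

\subsection{Example: Platooning with Two Fleets}\label{subsec:example}
We extend the linearized platooning model of~\cite{FKBJ} to two truck fleets (types $1$ and $2$) and cars (type $3$). On one edge, let
\begin{align*}
\ell^j(x)&=b_j+(a-d_j)\sigma(x)-p_{j1}x_1-p_{j2}x_2,\qquad j=1,2,\\
\ell^3(x)&=b_3+a\,\sigma(x).
\end{align*}
Here $a$ measures congestion, $d_j$ measures the fuel saved at lower speeds, and $p_{ji}$ measures what a truck of fleet $j$ gains from platooning with fleet $i$. If the trucks of one fleet usually lead in mixed platoons, we expect $p_{12}\ne p_{21}$.

\section{The Least Spread of Tolls That Create a Potential}\label{sec:general}

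\subsection{Cycles and Gradients}
We begin with two elementary facts.

\begin{lemma}\label{lemma:weak}
If $W\in\mathcal{C}^1$, then $\max_{x\in\Delta_s}\spr(\nabla W(x)-\ell(x))\ge\delta_\ell(s)$.
\end{lemma}
\begin{proof}
We have $I(\gamma)=\oint_\gamma(\ell-\nabla W)^\top\dd x$. Now apply~\eqref{eqn:holder}.
\end{proof}

\begin{lemma}\label{lemma:karp}
Consider a finite directed graph in which every arc has a reverse arc, with weights $w(y,y')=-w(y',y)$. Let $\mu$ be the largest mean weight of a cycle. Then there is a function $u$ on the vertices such that $|w(y,y')-u(y')+u(y)|\le\mu$ for all arcs. For rational weights, $\mu$ and $u$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
No cycle has positive weight under $w-\mu$. Let $u(y)$ be the largest such weight of a walk that ends in $y$. Then $u(y')\ge u(y)+w(y,y')-\mu$, and the reverse arc gives the other inequality. Karp's algorithm~\cite{Karp} computes $\mu$, and a shortest-path computation gives $u$.
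\end{proof}

Next we discretize $\Delta_s$ by placing $n\ge2$ vehicles on the edge. Let $\Y_n$ be the set of vectors in $\mathbb{Z}^N_{\ge0}$ with sum $n$. The \emph{exchange graph} has vertex set $\Y_n$. For each $z\in\Y_{n-1}$ and $i\ne j$, it has an arc from $z+\e_i$ to $z+\e_j$ with weight
\begin{equation}\label{eqn:weight}
w=(\ell^j-\ell^i)\big(sz/(n-1)\big).
\end{equation}
Let $\mu_n$ be its largest cycle mean. Under the map $y\mapsto sy/n$, each simple cycle of this graph becomes an exchange cycle, which we call a \emph{lattice cycle}. Let $\delta_n$ be the largest ratio of these cycles.

\begin{lemma}\label{lemma:bernstein}
Fix $s>0$. There are polynomials $W_n$ and numbers $\eta_n\to0$ such that
\begin{equation}\label{eqn:bernstein}
\spr(\nabla W_n(x)-\ell(x))\le\mu_n+\eta_n\qquad\text{for all }x\in\Delta_s ,
\end{equation}
with $\eta_n=0$ if $\ell$ is affine. Moreover, both $\mu_n$ and $\delta_n$ converge to $\delta_\ell(s)$.
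\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:karp} to the exchange graph, and form the Bernstein polynomial
\begin{equation}\label{eqn:Wn}
W_n(x)=\frac sn\sum_{y\in\Y_n}u(y)\,\frac{n!}{y_1!\cdots y_N!}\prod_{i}(x_i/s)^{y_i}.
\end{equation}
For $x\in\Delta_s$, let $Z$ be multinomial with $n-1$ trials and probabilities $x/s$. Differentiating gives $\partial_jW_n(x)=\mathbb{E}\,u(Z+\e_j)$. We take expectations in the inequality of Lemma~\ref{lemma:karp} for the arc from $Z+\e_i$ to $Z+\e_j$. Doing so for all $i\ne j$ gives
\[
\spr\Big(\nabla W_n(x)-\mathbb{E}\,\ell\big(sZ/(n-1)\big)\Big)\le\mu_n .
\]
The vector $sZ/(n-1)$ has mean $x$, and each entry has variance at most $s^2/(n-1)$. By uniform continuity, $\mathbb{E}\,\ell(sZ/(n-1))$ converges to $\ell(x)$ uniformly on $\Delta_s$. The two are equal if $\ell$ is affine. This proves~\eqref{eqn:bernstein}.

Each arc of a lattice cycle has turnover $s/n$. It contributes to the circulation $s/n$ times the average of $\ell^j-\ell^i$ over its segment. Every point of that segment is within $1$-norm distance $2s/n$ of $sz/(n-1)$. Hence $|\mu_n-\delta_n|\to0$, again by uniform continuity. Finally, $\delta_n\le\delta_\ell(s)\le\mu_n+\eta_n$ by Lemma~\ref{lemma:weak}, so both sequences converge to $\delta_\ell(s)$.
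\end{proof}

\subsection{Distinguishable Types}

\begin{theorem}\label{tho:main}
Let $\ell:\R^N_{\ge0}\to\R^N$ be continuous, and let $\varepsilon>0$ and $s>0$.
\begin{itemize}
\item[(i)] There is an edge toll $\tau$ that integrates $\ell$ and satisfies $\spr(\tau(x))\le\delta_\ell(\sigma(x))+\varepsilon$ for all $x\in\R^N_{\ge0}$.
\item[(ii)] Consider a network of at least three parallel edges in which each type has demand at least $s$ and some edge $e$ has cost $\ell$. If edge tolls create a potential, then $\spr(\tau_e(x))\ge\delta_\ell(s)$ for some $x\in\Delta_s$.
\item[(iii)] There are a network of parallel edges, all with cost $\ell$, and demands with the following property. Any global tolls that create a potential have spread at least $\delta_\ell(s)-\varepsilon$ on some edge, at some feasible flow that puts load $s$ on every edge.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{(i)} By scaling, $\delta_\ell(r)$ is the supremum of the ratios at load one for the cost $x\mapsto\ell(rx)$. This also holds for $r=0$. By~\eqref{eqn:holder},
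\[
|\delta_\ell(r)-\delta_\ell(r')|\le\max_{x\in\Delta_1}\spr(\ell(rx)-\ell(r'x)),
\]
so $\delta_\ell$ is continuous. For each $r\ge0$ there is a polynomial $Q_r$ such that
\begin{equation}\label{eqn:local}
\spr(\nabla Q_r(x)-\ell(x))<\delta_\ell(\sigma(x))+\varepsilon
\end{equation}
on $\Delta_r$. For $r>0$ we use Lemma~\ref{lemma:bernstein}, and for $r=0$ we take $Q_0(x)=\ell(0)^\top x$. By compactness, \eqref{eqn:local} remains true when $\sigma(x)$ lies in a neighborhood of $r$. Choose a smooth, locally finite partition of unity $(\chi_r)$ on $\R_{\ge0}$ subordinate to these neighborhoods, and put $W(x)=\sum_r\chi_r(\sigma(x))Q_r(x)$. Then
\[
\nabla W(x)=\sum_r\chi_r(\sigma(x))\nabla Q_r(x)+\Big(\sum_r\chi_r'(\sigma(x))Q_r(x)\Big)\one .
\]
The last term does not affect the spread. Since the spread is convex, $\tau=\nabla W-\ell$ has the required property.

\textit{(ii)} Take two other edges $e'$ and $e''$. Let $\phi_e$ run around a rectangle in $[0,s]^N$ with sides parallel to $\e_i$ and $\e_j$. Put the remaining flow of type $j$ on $e''$ and all other remaining flow on $e'$. Each of $\phi_{e'}$ and $\phi_{e''}$ then moves back and forth along one segment, so these edges contribute nothing to~\eqref{eqn:closed}. Hence $\ell+\tau_e$ has zero integral around every such rectangle. Its integral from the origin along axis-parallel paths therefore defines a function $W$ on $[0,s]^N$ with $\nabla W=\ell+\tau_e$. Lemma~\ref{lemma:weak} gives the claim.

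\textit{(iii)} By Lemma~\ref{lemma:bernstein}, there is a lattice cycle $\gamma$ with ratio at least $\delta_\ell(s)-\varepsilon$. Let its vertices be $x^0,\dots,x^{m-1}$, indexed modulo $m$. Take $m$ parallel edges and the demand vector $\sum_rx^r$. Let $f^t$ be the feasible flow that puts $x^{r+t}$ on edge $r$. Along the closed polygon $f^0,f^1,\dots,f^m$, the flow on each edge runs once around $\gamma$. If $D$ is the largest spread of a toll along this polygon, then~\eqref{eqn:closed} and~\eqref{eqn:holder} give
\[
mI(\gamma)=-\sum_r\oint\tau_r^\top\dd\phi_r\le mD\Lambda(\gamma).
\]
Thus $D\ge\delta_\ell(s)-\varepsilon$.
\end{proof}

\begin{remark}
Adding $C(1+\sigma(x))\one$ to an integrating toll gives another integrating toll with the same spread. For all the tolls constructed here, the tolled costs are Lipschitz on bounded sets. On any bounded range of loads, a large $C$ therefore makes the tolls nonnegative and each tolled cost increasing in the flow of its own type.
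\end{remark}

\subsection{Indistinguishable Types}

\begin{corollary}\label{cor:triangle}
For $\ell\in\mathcal{C}^1$, the following are equivalent.
\begin{itemize}
\item[(i)] Some type-independent edge toll integrates $\ell$.
\item[(ii)] On every network of parallel edges with cost $\ell$, and for all demands, some type-independent global tolls create a potential.
\item[(iii)] $\delta_\ell(s)=0$ for all $s$.
\item[(iv)] For all distinct types $i,j,l$, we have everywhere
\[
\partial_i\ell^j+\partial_j\ell^l+\partial_l\ell^i=\partial_j\ell^i+\partial_l\ell^j+\partial_i\ell^l .
\]
\end{itemize}
\end{corollary}
\begin{proof} See Appendix~\ref{app:triangle}. \end{proof}

For $N=2$, condition \textit{(iv)} is vacuous. This explains the construction in~\cite{FKBJ}: the set $\Delta_s$ is then a segment, and every closed curve in it has zero circulation. When the condition fails, type-independent tolls still give an approximate potential.

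\begin{corollary}\label{cor:approx}
For any network with continuous costs and any $\varepsilon>0$, there are type-independent edge tolls and a smooth function $V$ on $\F$ with the following property. Shifting flow of one type from a path $p$ to another path $p'$ of the same commodity strictly decreases $V$, to first order, whenever the shift saves its drivers more than
\[
\frac12\sum_{e\in p\triangle p'}\big(\delta_{\ell_e}(\sigma(\phi_e))+\varepsilon\big).
\]
In particular, at a minimizer of $V$ no driver can save more than this amount.
\end{corollary}
\begin{proof}
Take $\tau_e=\nabla W_e-\ell_e$ from Theorem~\ref{tho:main}\textit{(i)}, and let $V=\sum_eW_e(\phi_e)$. Charge every type the toll $\frac12(\max_i\tau_e^i+\min_i\tau_e^i)$. The tolled cost of type $i$ on $e$ then differs from $\partial_iW_e$ by at most $\frac12\spr(\tau_e)$. Sum this estimate over $p\triangle p'$.
\end{proof}

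On parallel edges with cost $\ell$ and load $s$, this threshold is $\delta_\ell(s)+\varepsilon$. It cannot be improved in the following averaged sense. If the polygon in the proof of Theorem~\ref{tho:main}\textit{(iii)} is run backwards, the drivers who switch edges save at least $\delta_\ell(s)-\varepsilon$ on average, and the flow returns to its starting point. Type-independent tolls cancel from this average, because no load ever changes.

\subsection{Example: Platooning with Two Fleets}
For the costs of Subsection~\ref{subsec:example}, the two sides of Corollary~\ref{cor:triangle}\textit{(iv)} differ by $\pm(p_{12}-p_{21})$. So a type-independent integrating toll exists exactly when the two fleets benefit equally from each other.

The test is equally simple for costs $\ell^i(x)=v_i\,\xi(\sum_j\kappa_jx_j)$. Here $v_i$ is a value of time, $\kappa_j>0$ is a passenger-car equivalent, and $\xi\in\mathcal{C}^1$ is a nonconstant latency. The two sides differ by $\xi'$ times twice the signed area of the triangle with vertices $(\kappa_i,v_i)$, $(\kappa_j,v_j)$, $(\kappa_l,v_l)$. So a type-independent integrating toll exists exactly when all the points $(\kappa_i,v_i)$ lie on a line.

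\section{The Least Spread for Affine Cost Functions}\label{sec:affine}

\subsection{Affine Tolls}
Let $\ell(x)=Ax+b$, and define the matrix of asymmetries by $\Omega_{ij}=A_{ji}-A_{ij}$. Up to the gradient of a quadratic function, $\ell^j(x)$ equals $\frac12\sum_i\Omega_{ij}x_i$. Hence
\begin{equation}\label{eqn:area}
I(\gamma)=\frac12\oint_\gamma x^\top\Omega\,\dd x ,
\end{equation}
and a segment from $x$ to $x'$ contributes $\frac12x^\top\Omega x'=\frac12x^\top\Omega(x'-x)$ to the right-hand side. It follows that $\delta_\ell(s)=\delta s$, where $\delta=\delta_\ell(1)$ depends only on $\Omega$. Let
\[
\mu=\max\ \frac1m\big(\Omega_{i_1i_2}+\Omega_{i_2i_3}+\dots+\Omega_{i_mi_1}\big),
\]
where the maximum is over all sequences of $m\ge2$ distinct types. By Lemma~\ref{lemma:karp}, there is a vector $\pi$ such that the skew-symmetric matrix
\[
\tilde\Omega_{ij}=\Omega_{ij}-\pi_j+\pi_i
\]
has all its entries in $[-\mu,\mu]$.

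\begin{proposition}\textsc{(Affine Tolls)}\label{prop:affinetoll} The toll
\begin{equation}\label{eqn:affinetoll}
\tau^j(x)=\pi^\top x-\frac12\sum_i\tilde\Omega_{ij}x_i
\end{equation}
integrates $\ell$ and has spread at most $\mu\sigma(x)$. Every affine toll that integrates $\ell$ has spread at least $\mu s$ at some point of $\Delta_s$.
\end{proposition}
\begin{proof}
Adding~\eqref{eqn:affinetoll} to $\frac12\sum_i\Omega_{ij}x_i$ gives $\frac12\pi_j\sigma(x)+\frac12\pi^\top x$, which is the $j$th partial derivative of $\frac12\sigma(x)\pi^\top x$. The bound on the spread follows from $|\tilde\Omega_{ij}|\le\mu$.

Conversely, if $\tau(x)=Tx+\tau(0)$ integrates $\ell$, then $A+T$ is symmetric, so $\Omega_{ij}=T_{ij}-T_{ji}$. For a cycle $i_1,\dots,i_m$ with mean $\mu$, the constant terms of $\tau$ cancel in the last sum below, and we get
\[
m\mu s=s\sum_r\big(T_{i_{r-1}i_r}-T_{i_{r+1}i_r}\big)=\sum_r\big(\tau^{i_{r-1}}(s\e_{i_r})-\tau^{i_{r+1}}(s\e_{i_r})\big).
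\]
One of these $m$ terms is at least $\mu s$.
\end{proof}

\subsection{Bounding the Gain from Nonlinear Tolls}
The following exchange cycle will be used twice. It keeps $h$ types on the edge and always replaces the one that entered first.

\begin{lemma}\label{lemma:window}
Suppose that the distinct types $i_1,\dots,i_m$, indexed modulo $m$, satisfy $\Omega_{i_ri_{r+d}}=1$ for all $r$ and all $1\le d\le h$. Then $\delta\ge1-1/(2h)$.
\end{lemma}
\begin{proof}
Take the polygon with vertices $\frac1h(\e_{i_{r+1}}+\dots+\e_{i_{r+h}})$. Each segment has turnover $1/h$. Its contribution to~\eqref{eqn:area} is
\[
\frac1{2h^2}\sum_{d=1}^h\big(\Omega_{i_{r+d}i_{r+h+1}}-\Omega_{i_{r+d}i_{r+1}}\big)=\frac{2h-1}{2h^2}.
\]
Dividing by the turnover gives the claim.
\end{proof}

\begin{theorem}\label{tho:affine}
Let $\ell$ be affine.
\begin{itemize}
\item[(i)] We have $\delta\le(1-1/N)\mu$. More precisely, the toll
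\begin{equation}\label{eqn:pltoll}
\tau^j(x)=\pi^\top x-\frac12\sum_i\tilde\Omega_{ij}\Big(x_i-\frac{|x_i-x_j|}N\Big)
\end{equation}
integrates $\ell$ and has spread at most $(1-1/N)\mu\sigma(x)$.
\item[(ii)] We have $\delta\ge(3-\sqrt6)\mu$.
\item[(iii)] If $N=3$, then
\[
\delta=(3-\sqrt6)\mu=\big(1-\sqrt{2/3}\,\big)\,|\Omega_{12}+\Omega_{23}+\Omega_{31}| .
\]
\item[(iv)] For each $N\ge3$, some matrix $A\in\{0,1\}^{N\times N}$ has $\mu=1$ and $\delta\ge1-1/(2h)$, where $h=\lfloor(N-1)/2\rfloor$. So the supremum of $\delta/\mu$ for $N$ types is $1-1/N+O(N^{-2})$.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{(i)} The difference between~\eqref{eqn:pltoll} and~\eqref{eqn:affinetoll} is the gradient of the $\mathcal{C}^1$ function
\[
\frac1{8N}\sum_{i,l}\tilde\Omega_{il}\,(x_l-x_i)\,|x_l-x_i| ,
\]
so~\eqref{eqn:pltoll} integrates $\ell$. From $x_i-x_j\le|x_i-x_j|\le x_i+x_j$ we obtain
\[
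\Big|x_i-\frac{|x_i-x_j|}N\Big|\le\Big(1-\frac1N\Big)x_i+\frac{x_j}N .
\]
The sum of the right-hand side over $i\ne j$ is $(1-1/N)\sigma(x)$. Hence every $\tau^j(x)$ is within $\frac12(1-1/N)\mu\sigma(x)$ of $\pi^\top x$. Lemma~\ref{lemma:weak} then gives the bound on $\delta$.

\textit{(ii)} We may assume $\mu>0$. A cycle $i_1,\dots,i_m$ with mean $\mu$ then has $m\ge3$. The polygon through $\e_{i_1},\dots,\e_{i_m}$ has circulation $m\mu/2$ and turnover $m$. For $0\le t\le1/2$, cut its corner at each $\e_{i_r}$ by going directly from $(1-t)\e_{i_r}+t\e_{i_{r-1}}$ to $(1-t)\e_{i_r}+t\e_{i_{r+1}}$. Each cut lowers the turnover by $t$. It lowers the circulation by the circulation of the triangle that is cut off, namely by
\[
\frac{t^2}2\big(\Omega_{i_{r-1}i_r}+\Omega_{i_ri_{r+1}}+\Omega_{i_{r+1}i_{r-1}}\big)\le\frac32\mu t^2 .
\]
Therefore $\delta\ge\mu g(t)$, where
\[
g(t)=\frac{1-3t^2}{2(1-t)}=3-\frac1{1-t}-\frac{3(1-t)}2 .
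\]
By the inequality of arithmetic and geometric means, the maximum of $g$ over $t<1$ is $3-\sqrt6$. It is attained at $t=1-\sqrt{2/3}$, which lies in $[0,1/2]$.

\textit{(iii)} For three types, $\mu=|\Omega_{12}+\Omega_{23}+\Omega_{31}|/3$. By Lemma~\ref{lemma:bernstein}, it suffices to bound the ratio of a lattice cycle $\gamma$ at load one. A cycle with two arcs has ratio zero. Any other lattice cycle is a simple closed curve, since the exchange graph is a triangulation of $\Delta_1$. Normalize the area of $\Delta_1$ to one. By~\eqref{eqn:area} and Green's theorem, $|I(\gamma)|$ is $\frac32\mu$ times the enclosed area.

Let $[\alpha_i,\beta_i]$ be the range of $x_i$ on $\gamma$. The set $\{x\in\Delta_1\,|\,x_i\ge\alpha_i\text{ for all }i\}$ is a copy of $\Delta_1$ scaled by $\rho=1-\sum_i\alpha_i\le1$. Its corner $\{x_i>\beta_i\}$ is a copy scaled by $t_i=\rho-(\beta_i-\alpha_i)\ge0$. The three corners are disjoint, because a point of $\gamma$ with $x_l=\alpha_l$ shows that $\beta_i+\beta_j+\alpha_l\ge1$ for $\{i,j,l\}=\{1,2,3\}$. Removing the corners leaves a convex set that contains $\gamma$. If $t$ is the mean of $t_1,t_2,t_3$, the enclosed area is thus at most $\rho^2-\sum_it_i^2\le\rho^2-3t^2$. Each coordinate traverses its range at least twice, so $\Lambda(\gamma)\ge\sum_i(\beta_i-\alpha_i)=3(\rho-t)>0$. Hence
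\[
\frac{I(\gamma)}{\Lambda(\gamma)}\le\mu\,\frac{\rho^2-3t^2}{2(\rho-t)}=\mu\rho\,g(t/\rho)\le(3-\sqrt6)\mu .
\]

\textit{(iv)} With indices modulo $N$, let $A_{i+d,i}=1$ for $0\le d\le h$, and let all other entries be zero. Since $2h<N$, we have $\Omega_{i,i+d}=1$ for $1\le d\le h$. So $\mu=1$, and Lemma~\ref{lemma:window} applies.
\end{proof}

\subsection{Example: Platooning with Two Fleets}
In Subsection~\ref{subsec:example} we have $\Omega_{12}+\Omega_{23}+\Omega_{31}=p_{12}-p_{21}$. Per unit load and per unit of $|p_{12}-p_{21}|$, the best affine toll has largest spread $1/3$, and the toll~\eqref{eqn:pltoll} has spread at most $2/9$. The infimum over all integrating tolls is $1-\sqrt{2/3}\approx0.1835$.

\section{Computing the Tolls}\label{sec:computing}
In this section the costs are affine with rational coefficients, and $N$ is part of the input.

\subsection{An Approximation Scheme}

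\begin{theorem}\label{tho:ptas}
At load one, for every $n\ge2$,
\[
\delta\le\mu_n\le\frac{n+1}{n-1}\,\delta .
\]
An integrating toll with spread at most $\mu_n\sigma(x)$ for all $x$ can be computed in time polynomial in $N^n$ and the input length. Taking $n=1+\lceil2/\varepsilon\rceil$ gives tolls within a factor $1+\varepsilon$ of the optimum.
\end{theorem}
\begin{proof}
Along a cycle of the exchange graph, each type enters as often as it leaves. So any term of the form $v_j-v_i$ in the weight of an arc, with $v\in\R^N$ fixed, sums to zero over the cycle. In particular $\mu_n$ does not depend on $b$, and we may assume $b=0$. The first inequality follows from Lemmas~\ref{lemma:weak} and~\ref{lemma:bernstein}.

For the arc from $z+\e_i$ to $z+\e_j$, let $\bar w$ be the average of $\ell^j-\ell^i$ over its segment. This is the value at the midpoint, so comparison with~\eqref{eqn:weight} gives
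\[
n\bar w-(n-1)w=\tfrac12(\e_j-\e_i)^\top A(\e_i+\e_j)=\tfrac12\tilde\Omega_{ij}+v_j-v_i,
\]
where $v_i=\frac12(A_{ii}+\pi_i)$. We average this identity over a cycle with mean weight $\mu_n$. The mean of $\bar w$ is the ratio of the corresponding lattice cycle. Hence $(n-1)\mu_n\le n\delta+\mu/2$. Theorem~\ref{tho:affine}\textit{(ii)} gives $\mu/2\le\delta$, and the second inequality follows.

The exchange graph has at most $N^n$ vertices, so Lemma~\ref{lemma:karp} yields the polynomial~\eqref{eqn:Wn} in the stated time. Put $W(x)=\sigma(x)^2W_n(x/\sigma(x))$ and $W(0)=0$. This function is smooth away from the origin and homogeneous of degree two, so it is $\mathcal{C}^1$ on $\R^N_{\ge0}$. Its gradient is $\sigma(x)\nabla W_n(x/\sigma(x))$ plus a multiple of $\one$. By~\eqref{eqn:bernstein}, the toll $\nabla W(x)-Ax$ has spread at most $\mu_n\sigma(x)$.
\end{proof}

\subsection{Hardness}
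Lemma~\ref{lemma:window} obtains a ratio close to one from many types that are pairwise asymmetric. The next lemma shows that such a set of types is also necessary.

\begin{lemma}\label{lemma:clique}
Suppose that $|\Omega_{ij}|\le1$ for all $i,j$, and that the graph joining $i$ to $j$ whenever $\Omega_{ij}\ne0$ has clique number $q$. Then $\delta\le1-1/(4q)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:clique}. \end{proof}

We use two published facts about the clique number $\omega$ of a graph, each valid for every constant $C>1$. It is NP-hard to approximate $\omega$ within a factor $C$~\cite{Zuckerman}. It is W[1]-hard, with parameter $h$, to distinguish $\omega\ge h$ from $\omega\le h/C$~\cite{Lin}.

\begin{theorem}\label{tho:hard}
The following hold even for $A\in\{0,1\}^{N\times N}$.
\begin{itemize}
\item[(i)] It is NP-hard to compute $\delta$ within an additive error of $1/(8N)$.
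\item[(ii)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm approximates $\delta$ within a factor $1+\varepsilon$ in time $G(\varepsilon)N^{O(1)}$, for any computable function $G$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $H$ be a graph on the vertices $1,\dots,M$ with clique number $\omega$. We use the $N=3M$ types $(v,r)$, where $v$ is a vertex and $r$ is an integer modulo three. Set
\begin{align*}
\Omega_{(v,r),(v',r)}&=1&&\text{if $v<v'$ are adjacent in $H$},\\
\Omega_{(v,r),(v',r+1)}&=1&&\text{for all $v,v'$}.
\end{align*}
The transposed entries are $-1$, and all others are zero. The matrix $A_{ji}=\max\{\Omega_{ij},0\}$ has these asymmetries.

List a largest clique of $H$ in increasing order for $r=0$, then for $r=1$, and then for $r=2$. This cyclic sequence satisfies Lemma~\ref{lemma:window} with $h=\omega$. The graph in Lemma~\ref{lemma:clique} consists of three copies of $H$ with all edges between different copies, so its clique number is $3\omega$. Therefore
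\[
\frac1{12\omega}\le1-\delta\le\frac1{2\omega}.
\]
If $|\hat\delta-\delta|\le1/(8N)$, then $1-\hat\delta$ lies between $1/(24\omega)$ and $13/(24\omega)$. This determines $\omega$ within a factor of $13$ and proves \textit{(i)}.

For \textit{(ii)}, note that $\omega\ge h$ implies $\delta\ge1-1/(2h)$, whereas $\omega\le h/12$ implies $\delta\le1-1/h$. Since $\delta\le1$, an approximation with $\varepsilon=1/(5h)$ separates the two cases.
\end{proof}

\section{Numerical Example}\label{sec:numerical}
In Subsection~\ref{subsec:example}, take $a=3$, $d_1=d_2=0$, $p_{11}=p_{12}=p_{22}=1$, and $p_{21}=0$. Then $\Omega_{12}=1$ and $\Omega_{23}=\Omega_{31}=0$. So $\mu=1/3$, and we can take $\pi=(-1/3,1/3,0)$. With indices modulo three, the toll~\eqref{eqn:pltoll} is
\[
\tau^j(x)=\frac{x_2-x_1}3+\frac{x_{j+1}-x_{j-1}}6+\frac{|x_{j-1}-x_j|-|x_{j+1}-x_j|}{18}.
\]
Consider twelve parallel edges with this cost and a demand of $20$ for each type. One feasible flow puts the following vectors on the edges:
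\begin{gather*}
(4,1,0),\ (3,2,0),\ (2,3,0),\ (1,4,0),\ (0,4,1),\ (0,3,2),\\
(0,2,3),\ (0,1,4),\ (1,0,4),\ (2,0,3),\ (3,0,2),\ (4,0,1).
\end{gather*}
In this order, they form a lattice cycle at load $5$ with circulation $11$ and turnover $12$. By the proof of Theorem~\ref{tho:main}\textit{(iii)}, any global tolls that create a potential on this network must have spread at least $11/12$ somewhere at that load. Table~\ref{table:example} shows that edge tolls come within $0.1\%$ of this bound.

\begin{table}[h]
\centering
\caption{Largest spread of the tolls at load $5$ in the numerical example.}\label{table:example}
\medskip
\begin{tabular}{|l|l|}\hline
Best affine integrating toll & $5/3\approx1.6667$\\ \hline
Toll~\eqref{eqn:pltoll} & $10/9\approx1.1111$\\ \hline
Infimum over all integrating tolls & $5(1-\sqrt{2/3})\approx0.9175$\\ \hline
Lower bound for global tolls on twelve edges & $11/12\approx0.9167$\\ \hline
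\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
The price discrimination needed to guarantee a potential on every network is governed by exchanges of vehicles at constant load. With two types these exchanges have zero circulation, which is why one toll is enough. With more types, their best ratio is the least achievable spread. For affine costs we found this value for three types, compared it with affine tolls for any number of types, and showed that it is hard to compute but can be approximated within any fixed factor above one.

Three questions remain. The exact supremum of $\delta/\mu$ is not determined for $N\ge4$. Our lower bounds concern parallel edges, and a particular network may need less discrimination. Finally, we have not required the potential to be convex or its minimizers to be efficient, and it would be useful to know how much more discrimination these goals demand.

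\appendix

\section{Proof of Corollary~\ref{cor:triangle}}\label{app:triangle}
Statement \textit{(i)} implies \textit{(ii)} because integrating tolls create a potential. Statement \textit{(ii)} implies \textit{(iii)} by Theorem~\ref{tho:main}\textit{(iii)}.

Assume \textit{(iii)}. Then every exchange cycle has zero circulation. The triangle with vertices $x+t\e_i$, $x+t\e_j$, $x+t\e_l$ is an exchange cycle for each $t>0$. Linearizing $\ell$ at $x$ and using~\eqref{eqn:area}, we find that its circulation is $t^2/2$ times the difference of the two sides of \textit{(iv)} at $x$, plus $o(t^2)$. Letting $t\to0$ gives \textit{(iv)}.

Assume \textit{(iv)}. In the coordinates $x_1,\dots,x_{N-1}$ on $\Delta_s$, the form $\ell^\top\dd x$ becomes $\sum_{i<N}(\ell^i-\ell^N)\,\dd x_i$. It is closed if
\[
(\partial_j-\partial_N)(\ell^i-\ell^N)=(\partial_i-\partial_N)(\ell^j-\ell^N)\qquad\text{for all }i<j<N,
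\]
and this is \textit{(iv)} with $l=N$. Define
\[
W(x)=\int_0^1\ell\big((1-t)\sigma(x)\e_N+tx\big)^\top\big(x-\sigma(x)\e_N\big)\,\dd t .
\]
This function is $\mathcal{C}^1$. By the Poincar\'e lemma, its restriction to each $\Delta_s$ is a primitive of the form above. Hence $\partial_iW-\partial_NW=\ell^i-\ell^N$ in the interior of $\R^N_{\ge0}$, and by continuity everywhere. The toll $\nabla W-\ell$ is therefore type-independent, which proves \textit{(i)}.

\section{Proof of Lemma~\ref{lemma:clique}}\label{app:clique}
Since $\delta$ depends only on $\Omega$, we may take $\ell^j(x)=\frac12\sum_i\Omega_{ij}x_i$. By Theorem~\ref{tho:ptas}, $\delta\le\mu_n$ for all $n$. It therefore suffices to prove
\begin{equation}\label{eqn:goal}
\mu_n\le1-\frac{n/q-1}{4(n-1)}
\end{equation}
and to let $n\to\infty$.

Fix $n$ and a cycle of the exchange graph with mean weight $\mu_n$. Follow it for $T$ steps, where $T$ is a multiple of both $n$ and the length of the cycle. We keep track of individual vehicles. The initial ones are numbered $-n+1,\dots,0$. At step $t$, one vehicle of the departing type leaves, chosen arbitrarily, and a new vehicle numbered $t$ arrives. We write $\Omega(v,v')$ for the entry of $\Omega$ at the types of the vehicles $v$ and $v'$. If vehicle $o$ leaves at step $t$, then by~\eqref{eqn:weight} the weight $w_t$ of that step satisfies
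\begin{equation}\label{eqn:step}
2(n-1)w_t=\sum_{v}\big(\Omega(v,t)+\Omega(o,v)\big),
\end{equation}
where the sum is over the $n-1$ vehicles that stay.

Call $(v,v')$ a \emph{meeting} if $v'\ge1$ and $v$ is one of the vehicles that stay when $v'$ arrives. There are exactly $(n-1)T$ meetings. A meeting is \emph{bad} if $\Omega(v,v')=0$, or if $v'$ leaves while $v$ is still present. Let $B$ be the number of bad meetings.

Now sum~\eqref{eqn:step} over all steps. A meeting $(v,v')$ contributes $\Omega(v,v')$ when $v'$ arrives. It contributes $\Omega(v,v')$ again if $v$ leaves first, and $-\Omega(v,v')$ if $v'$ leaves first. So a meeting in which one vehicle leaves contributes zero if it is bad, and at most two otherwise. Pairs of initial vehicles, and pairs that are still present after step $T$, contribute $O(n^2)$ in total. Hence
\begin{equation}\label{eqn:count}
(n-1)T\mu_n\le(n-1)T-B+O(n^2).
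\end{equation}

To bound $B$ from below, divide the vehicles $1,\dots,T$ into blocks of $n$ consecutive numbers. Within a block, the pairs with $\Omega(v,v')\ne0$ form a graph with clique number at most $q$. By Tur\'an's theorem, this graph has at most $(1-1/q)n^2/2$ edges. So each block has at least $\frac n2(n/q-1)$ pairs $v<v'$ with $\Omega(v,v')=0$, and all the blocks together have at least $\frac T2(n/q-1)$.

At most $B$ of these pairs are meetings. We claim that at most $B$ of them are not. If $v<v'$ lie in one block and do not meet, then $v$ leaves at a step $v+\lambda\le v'\le v+n-1$. For a given $v$, there are at most $n-\lambda$ such vehicles $v'$. On the other hand, $v$ met $n-1$ older vehicles on arrival, and at most $\lambda-1$ of them left before $v$ did. So $v$ is the younger member of at least $n-\lambda$ bad meetings. Summing over $v$ proves the claim.

We conclude that $2B\ge\frac T2(n/q-1)$. Substituting this into~\eqref{eqn:count}, dividing by $(n-1)T$, and letting $T\to\infty$ gives~\eqref{eqn:goal}.

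\end{document}
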